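# DIRECT SEARCHES WITH RANDOM POLL SETS OF FIXED SIZE STALL ON NONSMOOTH RIDGES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stationarity theorems for directional direct-search methods on nonsmooth or discontinuous functions assume that the directions polled at unsuccessful iterations become dense. A common attempt to secure this is to draw a new random poll set of fixed size at every iteration. We show that, without a search step, this can fail with probability one.

Consider a generic linear perturbation of a lower semicontinuous, directionally Lipschitzian, definable (for instance semialgebraic) function. Suppose that sufficient decrease is imposed, that the step size is expanded after a success, and that the number of independent poll directions exceeds a threshold depending on the function. We prove that a local minimizer attracts the iterates if and only if the function is smooth or sharp there. Any other local minimizer has probability zero of being approached, together with its value, from any other starting point. From nearby starts, the iterates converge almost surely to a nonstationary point.

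For a nondegenerate kink, jump, or constraint along a single smooth hypersurface, the probability is zero for the usual $2n$ random orthogonal directions and all step size parameters. Under step size expansion and sufficient decrease, with a bounded level set, letting the number of directions grow at any speed restores density.

**Keywords:** Direct-search methods, random polling, refining directions, directionally Lipschitzian functions, discontinuities, o-minimal structures.

**AMS Subject Classification (2020):** 90C30, 90C56.

## 1. Introduction

We study the minimization without derivatives

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $n\ge2$ and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous. Constraints are included by giving $f$ the value $+\infty$ at infeasible points. A directional direct-search method evaluates $f$ at finitely many poll points around the current iterate. It moves when one of them is sufficiently better, and otherwise reduces the step size.

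The nonsmooth theory of these methods uses *refining subsequences*, formed by unsuccessful iterations with step sizes tending to zero. Limits of the corresponding poll directions are called *refining directions*. Extending the Lipschitz analysis of Audet and Dennis [4], Vicente and Custódio [15] considered the derivative

$$f^{\circ\circ}(x;v)=\limsup_{x'\to_f x,\ t\downarrow0,\ v'\to v}\frac{f(x'+tv')-f(x')}{t}, \tag{2}$$

where $x'\to_f x$ means that $(x',f(x'))\to(x,f(x))$. The function is *directionally Lipschitzian* at $x$ if (2) is less than $+\infty$ for some $v$. We call $x$ *stationary* if zero is a Clarke subgradient there. At a directionally Lipschitzian point this is equivalent to $f^{\circ\circ}(x;\cdot)\ge0$, by [14, Theorem 3].

It is proved in [15] that (2) is nonnegative along refining directions, provided the function values converge to the value at the limit point. Stationarity follows when the refining directions are dense. The sufficient decrease variant tested in [15] polls along $[Q_k\ \ {-Q_k}]$, with a new random orthogonal matrix $Q_k$ at each iteration. The directions drawn in this way are dense. Refining directions, however, come only from the draws which failed, and it is not clear that these are dense too.

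We will see that the hypothesis can fail almost surely, on problems which are in no way exceptional. Our results concern poll-only methods and functions definable in an o-minimal structure. The obstacle is a *ridge point* $x_*$. Roughly speaking, $x_*$ is critical for the restriction of $f$ to a manifold $M$ with $0<\dim M<n$, while $f$ is steep off $M$. A nondegenerate solution of a nonlinear program with between $1$ and $n-1$ active constraints is an example. We say that $x_*$ is *reached* if, along a subsequence, the iterates tend to $x_*$, their values tend to $f(x_*)$, and the step sizes tend to zero. We prove the following.

* For all parameter choices, there are starts arbitrarily near a ridge point from which the probability of reaching it is arbitrarily small (Corollary 3.1).
* That probability is zero from every other starting point in two cases (Theorem 4.2). In the first, the step size is expanded after successes and the number of independent directions is large enough. In the second, $M$ is a hypersurface, the pieces of $f$ which meet at the level $f(x_*)$ are $C^1$ up to $M$, and the poll sets are uniformly positive spanning.
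* For generic linear perturbations of a directionally Lipschitzian definable function, every local minimizer is smooth, sharp, or a ridge point. Under sufficient decrease and the first condition above, exactly the smooth and the sharp ones attract the iterates (Theorem 5.1).

For example, the variant of [15], with $Q_k$ uniformly distributed, almost surely fails to minimize $|u|+y^2$ on $\mathbb R^2$, unless it is started at the solution.

The contrast with smooth problems is strong. There, Gratton, Royer, Vicente, and Zhang [11] proved almost sure convergence once the number of random directions exceeds a threshold depending only on the step size parameters. Huang and Zhang [12] studied nonconvergence below that threshold.

Premature convergence at ridges and constraints has long been observed for evolution strategies. Arnold and Brauer [2] analyzed a linear objective with one linear constraint, and Glasmachers [10] gave examples of convergence to noncritical points with positive probability. These are the closest results known to us. Ours hold for generic functions, with probability one, and however large the fixed poll size is. The counterexample of Audet, Bouchet, and Bourdin [3] addresses another difficulty: its refining directions are dense, but the function values converge to the wrong limit. The remedies in [3, 7] sample a ball of fixed radius and lie outside our framework.

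Section 2 describes the algorithm. In Section 3 we bound the total length of the steps near a ridge point. The almost sure results are in Section 4, and generic functions are treated in Section 5. Section 6 contains three examples and Section 7 some final remarks. The facts which we quote from o-minimal geometry and probability are stated in an appendix as (A1)–(A4).

## 2. Algorithmic framework

We use the sufficient decrease method of [15] with an empty search step. A *forcing function* is a positive nondecreasing function $\rho$ on $(0,+\infty)$ with $\rho(t)/t\to0$ as $t\downarrow0$. Unless stated otherwise, $\rho$ may be either a forcing function or identically zero.

**Algorithm 2.1** (Direct search with random polling).

**Initialization.** Choose $x_0$ with $f(x_0)<+\infty$, $\alpha_0>0$, $0<\beta<1$, and $\gamma\ge1$.

**For** $k=0,1,2,\dots$

1. **Poll step:** Draw an ordered list $D_k$ of unit vectors. If some $d\in D_k$ satisfies $f(x_k+\alpha_kd)<f(x_k)-\rho(\alpha_k)$, take the first such $d$, set $x_{k+1}=x_k+\alpha_kd$, and call the iteration successful. Otherwise set $x_{k+1}=x_k$.
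2. **Step size update:** Set $\alpha_{k+1}=\gamma\alpha_k$ after a success and $\alpha_{k+1}=\beta\alpha_k$ after a failure.

Let $\sigma$ be the uniform probability measure on the unit sphere, and let $\mathcal F_k$ be the $\sigma$-algebra generated by $D_0,\dots,D_{k-1}$. The next two assumptions hold throughout, except in Proposition 4.1.

**Assumption 2.1.** *The lists $D_k$ are independent and identically distributed, and have $m$ elements. The law of each element is absolutely continuous with respect to $\sigma$. The first $\ell\ge1$ elements are independent with law $\sigma$.*

This covers $m$ independent uniform directions, with $\ell=m$. It also covers $[Q_k\ \ {-Q_k}]$, with $\ell=1$, when $Q_k$ is uniformly distributed or is a Householder reflection with uniform first column.

**Assumption 2.2.** *The function $f$ is lower semicontinuous and definable in an o-minimal expansion of the real field.*

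Given $x_*\in\operatorname{dom}f$, write

$$W(r)=\{x:\ \|x-x_*\|<r,\ f(x)<f(x_*)+r\}.$$

**Definition 2.1.** *The point $x_*$ is reached if*

$$\liminf_{k\to+\infty}\big(\|x_k-x_*\|+|f(x_k)-f(x_*)|+\alpha_k\big)=0.$$

*We denote this event by $E$. The point is an attractor if there is $\delta>0$ such that $\mathbb P(E)=1$ whenever $x_0\in W(\delta)$ and $\alpha_0<\delta$.*

Every limit point to which the results of [15, Section 4] apply is reached in this sense.

## 3. Behavior of the step size

**3.1. Frequency of successes.** If $\rho$ is a forcing function and $\{f(x_k)\}$ is bounded below, then $\alpha_k\to0$. Indeed, only finitely many successes can then have a step size above a given positive number.

On the other hand, frequent successes keep the step size away from zero. For $\theta\in(0,1)$, consider the condition

$$\gamma^{q}\beta^{1-q}>1,\qquad q=1-(1-\theta)^{\ell}. \tag{3}$$

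If $\gamma>1$, it holds for all large $\ell$. It also holds for any given $\ell$ if $\gamma>1$ and $\beta$ is close enough to one. Let

$$S_k=\{d:\ \|d\|=1,\ f(x_k+\alpha_kd)<f(x_k)-\rho(\alpha_k)\}$$

be the set of directions which would be successful. The following argument is the one used in [11].

**Lemma 3.1.** *Under (3), there is probability zero that $\alpha_k\to0$ and $\sigma(S_k)\ge\theta$ for all large $k$.*

*Proof:* When $\sigma(S_k)\ge\theta$, the conditional probability of success is at least $q$. If this holds for all large $k$, then by the strong law (A4) the lower frequency of successes is almost surely at least $q$. Hence $\liminf k^{-1}\ln\alpha_k\ge q\ln\gamma+(1-q)\ln\beta>0$. ■

**3.2. Ridge points.** If $f$ is directionally Lipschitzian at $x_*$, there are a unit vector $v_0$ and constants $\eta\in(0,1]$, $L\ge1$, and $r>0$ such that

$$f(y+tv)\le f(y)+Lt\qquad\text{for } y\in W(r),\quad \|v-v_0\|<\eta,\quad 0<t<r. \tag{4}$$

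The *slope* of $f$ at $x\in\operatorname{dom}f$ is $\limsup_{y\to x}\max\{f(x)-f(y),0\}/\|x-y\|$.

**Definition 3.1.** *A point $x_*$ at which $f$ is directionally Lipschitzian is a ridge point if it lies on a $C^1$ submanifold $M$, with $1\le\dim M\le n-1$, such that:*

*(a) The restriction of $f$ to $M$ is finite and $C^1$, and its derivative vanishes at $x_*$.*

*(b) For some $\mu,r>0$, the slope of $f$ is at least $\mu$ on $W(r)\setminus M$.*

*(c) The function $f$ is $C^1$ on a definable open set $G\subset\operatorname{dom}f\setminus M$ with $\dim(\operatorname{dom}f\setminus G)<n$, and some unit vector $e$ tangent to $M$ at $x_*$ satisfies*

$$\langle\nabla f(x),e\rangle/\|\nabla f(x)\|\to0\qquad\text{as } x\to_f x_*,\ x\in G.$$

Condition (b) says that $M$ is identifiable, in the terminology of [13]. Condition (c) is a weak form of Whitney regularity. We do not require $x_*$ to be a minimizer, nor $f$ to be continuous.

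Until the end of the proof of Theorem 4.2, $x_*$ is a ridge point, and we translate so that $x_*=0$ and $f(x_*)=0$. On $E$, the values $f(x_k)$ then decrease to zero and are never negative.

**3.3. Total length of the steps.** We first show that a random poll point is unlikely to have nearly a prescribed value.

**Lemma 3.2.** *For every $p>0$ there are $s\in(0,1]$ and $r_1>0$ such that, for all $x\in\mathbb R^n$, $t\in\mathbb R$, and $\alpha\in(0,r_1)$,*

$$\sigma\{d:\ x+\alpha d\in W(r_1),\ |f(x+\alpha d)-t|\le s\alpha\}\le p.$$

*Proof:* The set $Z=\operatorname{dom}f\setminus G$ is a finite union of $C^1$ manifolds of dimension less than $n$. A sphere which meets $Z$ in dimension $n-1$ contains an open piece of one of the $(n-1)$-dimensional manifolds. Distinct spheres give disjoint pieces, so there are countably many such spheres. Their centers and radii form a definable set, which is therefore finite by (A1). Take $r_1$ smaller than all these radii. The directions with $x+\alpha d\in Z$ then have measure zero.

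Choose $\tau>0$ with $\sigma\{d:|\langle d,e\rangle|\le\tau\}\le p/2$. Reduce $r_1$ so that, on $G\cap W(r_1)$, one has $\|\nabla f\|\ge\mu$ and $|\langle\nu,e\rangle|\le\tau/2$, where $\nu=\nabla f/\|\nabla f\|$.

Let $\Sigma$ be the set of points $x+\alpha d\in G\cap W(r_1)$ with $\|d\|=1$ and $|\langle d,e\rangle|>\tau$. At such a point, the component of $d$ orthogonal to $\nu$ has norm at least $\tau/2$. Thus the gradient of $f$ along the sphere has norm at least $\mu\tau/2$ on $\Sigma$. The level sets of $f$ in $\Sigma$ have dimension at most $n-2$ and belong to a single definable family. The coarea formula and (A2) give

$$\frac{\mu\tau}{2}\,\mathcal H^{n-1}\big(\Sigma\cap\{|f-t|\le s\alpha\}\big)\le\int_{t-s\alpha}^{t+s\alpha}\mathcal H^{n-2}\big(\Sigma\cap\{f=c\}\big)\,dc\le2Ks\,\alpha^{n-1},$$

with $K$ independent of $x$, $t$, $\alpha$, and $s$. For small $s$, the corresponding directions have measure at most $p/2$. ■

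Consequently, most successes decrease $f$ by an amount proportional to the step size. The distance which the iterates can still travel is then controlled by the decrease still available. We make this precise with a potential combining the function value and the step size, as is customary for stochastic methods (see [5]).

**Theorem 3.1.** *There are $C,r_2>0$ such that, whenever $f(x_k)\ge0$ and $\|x_k\|+f(x_k)+\alpha_k\le r_2$,*

$$\|x_k\|\;\mathbb P(E\mid\mathcal F_k)\le C\,\big(f(x_k)+\alpha_k\big). \tag{5}$$

*Moreover, almost surely on $E$, one has $\sum_k\alpha_k<+\infty$ and $x_k\to0$.*

*Proof:* Put $\pi_0=(1-\beta)/(2\gamma)$. By absolute continuity, there is $p>0$ such that $D_k$ meets any given set of $\sigma$-measure at most $p$ with probability at most $\pi_0$. Take $s$ and $r_1$ from Lemma 3.2.

Call iteration $j$ *local* if $\|x_j\|<r_1/2$, $\alpha_j<r_1/2$, and $0\le f(x_j)<r_1$. Call a success *flat* if $f(x_{j+1})\ge f(x_j)-s\alpha_j$. At a local iteration every successful poll point lies in $W(r_1)$. A flat success therefore has conditional probability at most $\pi_0$.

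Let $\kappa=s/\gamma$. Define $V_j=f(x_j)+\kappa\alpha_j$ if $f(x_j)\ge0$, and $V_j=0$ otherwise. At a local iteration, $V_{j+1}-V_j$ is at most

* $-\kappa(1-\beta)\alpha_j$ after a failure,
* $-\kappa\alpha_j$ after a success which is not flat,
* $\kappa(\gamma-1)\alpha_j$ after a flat success.

It follows that

$$\mathbb E[V_{j+1}-V_j\mid\mathcal F_j]\le-\kappa\alpha_j\big[(1-\beta)-\pi_0(\gamma-\beta)\big]\le-\tfrac12\kappa(1-\beta)\alpha_j.$$

Set $r_2=r_1/(4\gamma)$ and let $k$ be as in the statement. Let $T\le+\infty$ be the first iteration after $k$ which is not local, and put $\Lambda=\sum_{k\le j<T}\alpha_j$. Since $V_j\ge0$, summation gives

$$\mathbb E[\Lambda\mid\mathcal F_k]\le C\,\big(f(x_k)+\alpha_k\big),\qquad C=\frac{2}{\kappa(1-\beta)}. \tag{6}$$

Suppose that $E$ occurs. If $T=+\infty$, then $\Lambda\ge\|x_k\|$, because $0$ is a limit point. If $T<+\infty$, then $\|x_T\|\ge r_1/2$ or $\alpha_T\ge r_1/2$, and in both cases $\Lambda\ge r_2\ge\|x_k\|$. Markov's inequality now gives (5).

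For the last assertion, fix $t\in(0,r_2]$. Let $k$ be the first index with $f(x_k)\ge0$ and $\|x_k\|+f(x_k)+\alpha_k\le t$, which exists on $E$. If $E$ occurs and $\sum_j\alpha_j=+\infty$, then $\Lambda\ge r_2$. By (6), this has probability at most $Ct/r_2$, and $t$ is arbitrary. Finally, summable steps imply that $\{x_k\}$ converges, and on $E$ the limit must be $0$. ■

**Corollary 3.1.** *For every choice of the parameters, every $\delta>0$, and every $r>0$, there is a nonempty open set of pairs $(x_0,\alpha_0)\in W(r)\times(0,r)$ for which $\mathbb P(E)\le2C\delta$. In particular, a ridge point is never an attractor.*

*Proof:* On $M$ one has $f(y)=o(\|y\|)$. Take $y\in M\setminus\{0\}$ close to $0$. By (4), for small $t>0$ all points $x_0$ of the open ball $B(y+tv_0,\eta t)$ satisfy $f(x_0)\le\delta\|x_0\|$. Take $\alpha_0<\delta\|x_0\|$. If $f(x_0)<0$, then $E$ is impossible. Otherwise apply (5). ■

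## 4. Results for ridge points

Inequality (5) is informative only when the iterate is much closer to $M$ than to $x_*$. To obtain probability zero, we show that the iterates cannot keep avoiding this position. We need lower bounds on the measure of suitable sets of directions.

**Lemma 4.1.** *There are $\theta\in(0,1/4]$, $s_0>0$, and numbers $\theta_\varepsilon>0$ for $\varepsilon\in(0,1]$, with $\theta_1\ge\theta$, which depend only on $f$ and $x_*$ and have the following properties. Let $x\in W(r')$ and $0<\alpha<r'$, with $r'$ sufficiently small.*

*(a) If $\alpha\le4\operatorname{dist}(x,M)$, the directions $d$ with $f(x+\alpha d)\le f(x)-s_0\alpha$ have measure at least $\theta$.*

*(b) If $\alpha>4\operatorname{dist}(x,M)$, the directions $d$ with*

$$\|x+\alpha d\|\ge\alpha/4\qquad\text{and}\qquad f(x+\alpha d)\le\varepsilon\alpha+o(\|x\|+\alpha)$$

*have measure at least $\theta_\varepsilon$.*

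*Proof:* We begin with two constructions.

For $\lambda\in(0,1/32]$, let $B$ be the closed ball with center $x-\lambda\alpha v_0$ and radius $\alpha$. If $y\in\partial B\cap W(r)$, then $y+\lambda\alpha v_0$ lies on the poll sphere $\{z:\|z-x\|=\alpha\}$. The points of this sphere at distance less than $\eta\lambda\alpha$ from $y+\lambda\alpha v_0$ form a cap. Its normalized measure $c(\lambda)>0$ does not depend on $x$, $y$, or $\alpha$. By (4), every $z$ in the cap satisfies

$$f(z)\le f(y)+L\lambda\alpha,\qquad\|z-y\|\le2\lambda\alpha. \tag{7}$$

Next, $M$ is locally the graph of a $C^1$ map over its tangent space at $0$. By Definition 3.1(a), from any $y_0\in M\cap B$ there is a curve $y(\tau)\in M$, $0\le\tau\le3\alpha$, with

$$\|y(\tau)-y_0-\tau e\|\le\zeta\tau,\qquad|f(y(\tau))-f(y_0)|\le\zeta\tau, \tag{8}$$

where $\zeta\to0$ as $r'\to0$. For $\zeta<1/3$ this curve meets $\partial B$. The same holds with $-e$ in place of $e$.

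(a) Take $\lambda=\min\{1,\mu/L\}/32$. Let $y$ minimize $f+\frac\mu2\|\cdot-x\|$ over $B$. Since $x\in B$, we have $f(y)\le f(x)-\frac\mu2\|y-x\|$, and in particular $y\in W(r)$.

If $y\in\partial B$, then $\|y-x\|\ge\alpha/2$. Otherwise the slope of $f$ at $y$ is at most $\mu/2$, so that $y\in M$ and $\|y-x\|\ge\alpha/4$. In this case we follow the curve (8) from $y$ to $\partial B$. In both cases we obtain, for small $\zeta$, a point of $\partial B$ with value at most $f(x)-\mu\alpha/16$. By (7), assertion (a) holds with $s_0=\mu/32$ and any $\theta\le c(\lambda)$.

(b) Take $\lambda=\min\{1/32,\varepsilon/L\}$ and $\theta_\varepsilon=c(\lambda)$. Choose the sign of $e$ so that $\langle x,e\rangle\ge0$. Pick $y_0\in M$ with $\|y_0-x\|<\alpha/4$, and follow the curve (8) to a point $y\in\partial B$. Then $\|y-y_0\|\ge23\alpha/32$, and hence $\langle y-y_0,e\rangle\ge5\alpha/8$ for small $\zeta$. Every $z$ in the cap satisfies

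$$\|z\|\ge\langle z,e\rangle\ge-\frac\alpha4+\frac{5\alpha}8-\frac{\alpha}{16}\ge\frac\alpha4.$$

Since $y\in M$, we have $f(y)=o(\|x\|+\alpha)$, and (7) gives the bound on $f(z)$. Finally, reduce $\theta$ so that $\theta\le\min\{\theta_1,1/4\}$. ■

The next result holds for all parameters. It says that a ridge point could only be reached with steps which are negligible compared with the remaining decrease.

**Theorem 4.1.** *Let $x_0\ne0$. Almost surely on $E$, one has $f(x_k)>0$ for all $k$, $\alpha_k/f(x_k)\to0$, and*

$$\|x_k\|\le2C\,\big(f(x_k)+\alpha_k\big)\qquad\text{for all large }k. \tag{9}$$

*Proof:* All assertions below hold almost surely on $E$. By Theorem 3.1, $\|x_k\|+f(x_k)+\alpha_k\to0$, so we need only consider iterations at which this quantity is as small as required. The poll directions have no atoms, and so $x_k\neq0$ for all $k$. There are therefore infinitely many successes, which implies $f(x_k)>0$. By Lévy's law, $\mathbb P(E\mid\mathcal F_k)\to1$, and (9) follows from (5).

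We will repeatedly use (A4) as follows. Suppose that an iteration of one kind leads, with conditional probability bounded away from zero, to a negative value of $f$ or to an iteration of a second kind. If the second kind occurs finitely often on $E$, then so does the first.

Let $s$ be as in the proof of Theorem 3.1. Put $b=\beta/(4\gamma)$, choose $J$ with $4C\beta^J<b$, and set $\varepsilon=s\beta^J$. Call iteration $k$ *stalled* if

$$0\le f(x_k)\le\varepsilon\alpha_k\qquad\text{and}\qquad\|x_k\|\ge b\alpha_k.$$

*Step 1: There are finitely many stalled iterations.* Let $k$ be stalled, and consider the iterations $j=k,\dots,k+J-1$. Until one of them succeeds, we have $f(x_j)\le s\alpha_j$. A success which keeps $f$ nonnegative is then flat, and has conditional probability at most $\pi_0\le1/2$. Thus, with probability at least $2^{-J}$, either $f$ becomes negative or all $J$ iterations fail. In the latter case

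$$2C\big(f(x_{k+J})+\alpha_{k+J}\big)\le4C\beta^J\alpha_k<b\alpha_k\le\|x_{k+J}\|.$$

By (9), this happens only finitely often.

*Step 2: For each $N$, only finitely many $k$ satisfy*

$$\alpha_k>4\operatorname{dist}(x_k,M)\qquad\text{and}\qquad\varepsilon\alpha_k\le f(x_k)\le N\alpha_k. \tag{10}$$

At such an iteration, (9) gives $\|x_k\|\le2C(N+1)\alpha_k$. Apply Lemma 4.1(b) with $\varepsilon/4$. With probability at least $\theta_{\varepsilon/4}$, the first poll point $z$ satisfies $\|z\|\ge\alpha_k/4$ and

$$f(z)\le\varepsilon\alpha_k/2<f(x_k)-\rho(\alpha_k).$$

This point is accepted. Then either $f(x_{k+1})<0$ or iteration $k+1$ is stalled, and the claim follows from Step 1.

*Step 3: For all large $k$, $f(x_k)>\varepsilon\alpha_k$.* Suppose that $f(x_k)\le\varepsilon\alpha_k$ for some $k$ beyond the last stalled iteration. Then $\|x_k\|<b\alpha_k$. A success would give $\|x_{k+1}\|\ge(1-b)\alpha_k\ge b\alpha_{k+1}$, and iteration $k+1$ would be stalled. Hence iteration $k$ fails, and

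$$\alpha_{k+1}=\beta\alpha_k>4\|x_{k+1}\|\ge4\operatorname{dist}(x_{k+1},M).$$

This reasoning repeats until the first $j>k$ with $f(x_j)>\varepsilon\alpha_j$, which exists because $f(x_k)>0$. That index satisfies (10) with $N=1/\beta$. By Step 2, this is impossible for large $k$.

*Step 4: For each $N$, only finitely many $k$ satisfy $f(x_k)\le N\alpha_k$.* Start from such a $k$. As long as $\alpha_j\le4\operatorname{dist}(x_j,M)$, Lemma 4.1(a) shows that, with probability at least $\theta$, the first poll point lowers $f$ by at least $s_0\alpha_j>\rho(\alpha_j)$ and is accepted. After $I=\lfloor N/s_0\rfloor+1$ consecutive such iterations, $f$ would be negative.

Thus, with probability at least $\theta^I$, either $f$ becomes negative or some $j\in[k,k+I]$ satisfies $\alpha_j>4\operatorname{dist}(x_j,M)$ and $f(x_j)\le N\alpha_j$. By Steps 2 and 3, there are finitely many such $j$. This proves the claim, and hence $\alpha_k/f(x_k)\to0$. ■

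We can now prove the main result of this section.

**Theorem 4.2.** *Let $x_*$ be a ridge point, and let $\theta$ be given by Lemma 4.1. Assume one of the following.*

*(i) The parameters satisfy (3).*

*(ii) The manifold $M$ has dimension $n-1$. Near $x_*$, on each open side of $M$, either $f$ is bounded below by a constant larger than $f(x_*)$, or $f$ coincides with a function which is $C^1$ around $x_*$ and equals $f$ on $M$. There is $c_0>0$ such that, almost surely, $\max_{d\in D_k}\langle u,d\rangle\ge c_0$ for all unit vectors $u$.*

*Then, for all $x_0\ne x_*$ and $\alpha_0>0$, the point $x_*$ is reached with probability zero.*

*Proof:* By Theorems 3.1 and 4.1, almost surely on $E$,

$$\alpha_k\to0,\qquad\alpha_k=o(f(x_k)),\qquad\|x_k\|=O(f(x_k)). \tag{11}$$

(i) Let $k$ be large. If $\alpha_k\le4\operatorname{dist}(x_k,M)$, then $\sigma(S_k)\ge\theta$ by Lemma 4.1(a). Otherwise apply Lemma 4.1(b) with $\varepsilon=1$. By (11), the resulting poll points have values at most $f(x_k)/2<f(x_k)-\rho(\alpha_k)$, so again $\sigma(S_k)\ge\theta$. Lemma 3.1 gives $\mathbb P(E)=0$.

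(ii) For large $k$, the iterate lies on $M$ or on a side where $f$ coincides with a $C^1$ function $g$. Comparing $x_k$ with its nearest point in $M$ gives

$$f(x_k)\le L'\operatorname{dist}(x_k,M)+o(\|x_k\|)$$

for some constant $L'$. By (11), it follows that $x_k\notin M$ and $\alpha_k=o(\operatorname{dist}(x_k,M))$. All poll points thus lie on the same side as $x_k$.

Definition 3.1(b) implies $\|\nabla g(x_*)\|\ge\mu$. Hence some $d\in D_k$ satisfies $\langle\nabla g(x_*),d\rangle\le-c_0\mu$, and this direction is successful for large $k$. All late iterations are therefore successful, which contradicts $\alpha_k\to0$. ■

The poll sets $[Q_k\ \ {-Q_k}]$ satisfy the last condition in (ii) with $c_0=1/\sqrt n$. No restriction on $\beta$ or $\gamma$ is needed in that case. We next draw the consequence for refining directions.

**Corollary 4.1.** *Let $f$ have a closed domain, be continuous relative to it, and be directionally Lipschitzian at all its points. Let $\{x:f(x)\le f(x_0)\}$ be bounded and let $\rho$ be a forcing function. Suppose that there are finitely many stationary points, all different from $x_0$ and all satisfying the assumptions of Theorem 4.2.*

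*Then, almost surely, no limit point of the iterates is stationary. Moreover, at the limit of every convergent refining subsequence, there is a nonempty open cone of feasible descent directions which contains no refining direction.*

*Proof:* Since $\alpha_k\to0$ and $f$ is continuous on its domain, every limit point $\bar x$ is reached. By Theorem 4.2, almost surely none of them is stationary. The open cone $\{v:f^{\circ\circ}(\bar x;v)<0\}$ is then nonempty. If poll directions along a subsequence converging to $\bar x$ tended to a vector of this cone, they would eventually be successful, by (2). ■

What causes this failure is the bound on the number of directions.

**Proposition 4.1.** *Let $f$ be lower semicontinuous with $\{x:f(x)\le f(x_0)\}$ bounded. Let $\gamma>1$ and let $\rho$ be a forcing function. Suppose that the lists $D_k$ are independent, and that $D_k$ consists of $m_k$ independent uniform directions, where $m_k\to+\infty$. Then, almost surely, there is a convergent refining subsequence along which every unit vector is a limit of poll directions.*

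*Proof:* The function is bounded below, and so $\alpha_k\to0$. The lower frequency of failures is therefore at least $\ln\gamma/\ln(\gamma/\beta)>0$. For each $j$, the probability that $D_k$ is not a $(1/j)$-net of the sphere tends to zero. By the strong law, such iterations almost surely have frequency zero. Hence there are unsuccessful iterations $k_1<k_2<\cdots$ such that $D_{k_j}$ is a $(1/j)$-net. Extract a convergent subsequence of $\{x_{k_j}\}$. ■

## 5. Results for generic functions

We now show that the conditions defining a ridge point hold automatically after a generic linear perturbation $f_w=f-\langle w,\cdot\rangle$, except at smooth points and at finitely many corners. The dimension argument is of the type used by Drusvyatskiy, Ioffe, and Lewis [9]. A local minimizer $x_*$ of $f$ is called *sharp* if, for some $c>0$, one has $f(x)\ge f(x_*)+c\|x-x_*\|$ near $x_*$.

**Proposition 5.1.** *Let $f$ be directionally Lipschitzian at every point of its domain. There is a finite set $F\subset\mathbb R^n$ such that, for almost every $w$, the function $f_w$ has finitely many stationary points, and each of them, $x_*$, is of one of the following types.*

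1. *The function $f_w$ is $C^1$ near $x_*$.*
2. *The point $x_*$ belongs to $F$, and the slope of $f_w$ is at least some $\mu>0$ at all other nearby points of the domain.*
3. *The point $x_*$ is a ridge point of $f_w$.*

*Proof:* Take the partition $\{M_i\}$ of (A3). Let $F$ be the union of its zero-dimensional members and $G$ the union of its open ones. Let $\nabla_if(x)$ be the gradient of $f$ along $M_i$, and let $P_x$ be the orthogonal projection onto the tangent space of $M_i$ at $x$. The definable sets

$$N_i=\{(x,\xi):\ x\in M_i,\ P_x\xi=\nabla_if(x)\}$$

have dimension $n$. By (A1), almost every $w$ has the following two properties for all $i$: the set $\{x:(x,w)\in N_i\}$ is finite, and no pair $(x,w)$ lies in $\operatorname{cl}(N_i)\setminus N_i$. Fix such a $w$.

If $x_*\in M_j$ is stationary for $f_w$, then $(x_*,w)\in N_j$ by (A3). Hence there are finitely many stationary points, and the derivative of $f_w$ along $M=M_j$ vanishes at $x_*$.

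For $i\ne j$, the pair $(x_*,w)$ is not in $N_i$, and so it is not in $\operatorname{cl}(N_i)$. Thus there is $\mu>0$ such that, for $x\in M_i$ near $x_*$, the distance from $w$ to the affine space $\{\xi:(x,\xi)\in N_i\}$ is at least $\mu$. This distance equals $\|\nabla_if(x)-P_xw\|$, which is a lower bound on the slope of $f_w$ at $x$. The cases $\dim M=n$ and $\dim M=0$ give types 1 and 2.

In the remaining cases, only Definition 3.1(c) is left to verify. Let $e$ be a unit tangent vector to $M$ at $x_*$. Then $(e,\langle w,e\rangle)$ is tangent to the graph of $f|_M$. At $x\in G$, the vector $(\nabla f(x),-1)$ is normal to the graph of $f$. The Whitney condition in (A3) gives

$$\langle\nabla f(x)-w,e\rangle=o\big(1+\|\nabla f(x)\|\big)\qquad\text{as }x\to_fx_*,\ x\in G.$$

Since $\|\nabla f_w(x)\|\ge\mu$, the right-hand side is $o(\|\nabla f_w(x)\|)$. ■

**Theorem 5.1.** *Let $f$ satisfy Assumption 2.2 and be directionally Lipschitzian at every point of its domain. For almost every $w$ there is $\theta>0$ with the following properties. Apply Algorithm 2.1 to $f_w$, under Assumption 2.1, with a forcing function and with parameters satisfying (3).*

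1. *Almost surely, every stationary point which is reached is $x_0$, a point of the finite set $F$, or a point near which $f$ is $C^1$.*
2. *A local minimizer which is sharp, or near which $f$ is $C^1$, is an attractor.*
3. *Any other local minimizer $x_*$ is reached with probability zero from every $x_0\ne x_*$. For small $\delta$, if $x_0\in W(\delta)\setminus\{x_*\}$ and $\alpha_0<\delta$, the iterates converge almost surely to a nonstationary point.*

*The minimizers in item 3 are not attractors for any parameters, whether or not (3) holds.*

*Proof:* Take $w$ as in Proposition 5.1 and write $f$ for $f_w$. Let $\theta\le1/4$ be at most the constant of Lemma 4.1 at each point of type 3. At each point of type 2, require also $\theta\le c(\lambda)$, with $\lambda$ as in the proof of Lemma 4.1(a). Item 1 then follows from Theorem 4.2.

Let $x_*$ be a local minimizer, translated so that $x_*=0$ and $f(x_*)=0$. It is strict, since there are finitely many stationary points.

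*Identification of the types.* A point of type 3 is not sharp, by Definition 3.1(a), and $f$ is not $C^1$ near it, by Definition 3.1(b). A point of type 2 is sharp. To see this, suppose that $f(x)<\frac\mu2\|x\|$ for some $x$ close to $0$. Let $y$ minimize $f+\frac\mu2\|\cdot-x\|$ on a fixed small closed ball around $0$. Then $\|y-x\|<\|x\|$. Thus $y$ is a nonzero interior point with slope at most $\mu/2$, a contradiction.

Item 2 therefore concerns types 1 and 2, and item 3 concerns type 3. The first assertion of item 3 follows from Theorem 4.2, and the last sentence of the theorem from Corollary 3.1.

*Confinement.* Fix a small $R>0$. By strictness and lower semicontinuity, there is $\delta\in(0,R/2]$ such that $\|x\|\le R$ and $f(x)<\delta$ imply $\|x\|<R/(4\gamma)$. Let $x_0\in W(\delta)$ and $\alpha_0<\delta$. We claim that

$$\|x_k\|<R/(4\gamma)\qquad\text{and}\qquad\alpha_k\le R/2\qquad\text{for all }k.$$

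If these bounds hold at iteration $k$, all poll points have norm at most $R$. An accepted point then has norm less than $R/(4\gamma)$, which forces $\alpha_k\le R/(2\gamma)$. The claim follows by induction. In particular $f(x_k)\ge0$ and $\alpha_k\to0$. Let $f_\infty=\lim f(x_k)$.

*Proof of item 2.* It suffices to show that $f_\infty=0$ almost surely. By Lemma 3.1, it is enough to show that $f_\infty>0$ implies $\sigma(S_k)\ge\theta$ for large $k$.

For type 1, the iterates then stay in a compact set without critical points, and $\sigma(S_k)\to1/2$.

For type 2, construct $B$ and $y$ as in the proof of Lemma 4.1(a), with $x=x_k$ and $\alpha=\alpha_k$. If $y\in\partial B$, that proof gives a cap of successful points. Otherwise $y=0$, and $\lambda\alpha_kv_0$ lies inside the poll sphere. The ray $\{tv_0\}$ then crosses this sphere at some $t\in[\lambda\alpha_k,3\alpha_k]$. By (4), on a cap of measure at least $c(\lambda)$ around the crossing point, $f\le3L\alpha_k<f_\infty-\rho(\alpha_k)$ for large $k$.

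*Proof of the second assertion of item 3.* For small $R$, all iterations are local in the sense of the proof of Theorem 3.1. By (6), the iterates converge almost surely to a point $x_\infty$ near $0$. The event $\{x_\infty=0,\ f_\infty=0\}$ has probability zero by Theorem 4.2. On $\{x_\infty=0,\ f_\infty>0\}$, Lemma 4.1 with $\varepsilon=1$ gives $\sigma(S_k)\ge\theta$ for large $k$. This event has probability zero by Lemma 3.1. Hence $x_\infty\neq0$ almost surely, and there is no other stationary point nearby. ■

## 6. Illustrations

We write $x=(u,y)\in\mathbb R\times\mathbb R^{n-1}$. We poll along $[Q_k\ \ {-Q_k}]$, with $Q_k$ uniformly distributed, and use any forcing function and any $\beta$ and $\gamma$.

**Problem 1:** A discontinuous function with two steps, of the kind considered in [15, Section 5]:

$$f_1(x)=\begin{cases}u&\text{if }\|x\|\le1,\\10&\text{otherwise.}\end{cases}$$

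The minimizer $x_*=(-1,0)$ satisfies Theorem 4.2(ii), with $M$ the unit sphere. Start from any other point of the closed unit ball. A flat success requires a direction whose first component is at most $s$ in absolute value. The argument leading to (6) therefore applies on the whole ball, and the iterates converge almost surely. Their values converge to the value at the limit, but the limit is almost surely not $x_*$, and so it is not stationary. The hypothesis of [15] which fails is the density of the refining directions.

Replacing $10$ by $+\infty$ does not change the iterates. The method thus almost surely fails to minimize a linear function over a ball.

**Problem 2:** The convex function $f_2(x)=|u|+\|y\|^2$. Its only stationary point is the origin, which satisfies Theorem 4.2(ii) with $M=\{u=0\}$. By Corollary 4.1, $\lim f_2(x_k)>0$ almost surely for every $x_0\ne0$. The failure persists under every linear perturbation whose first component is less than one in absolute value.

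**Problem 3:** The function $f_3(x)=|u|+a|y|$ on $\mathbb R^2$, with $0<a\le1$, whose minimizer is sharp. It has four linear pieces, with gradients of norm at least one. The directions giving a flat success therefore have measure $O(\sqrt s)$, uniformly in $x$, $\alpha$, and $a$. Hence (5) holds everywhere, with $C$ independent of $a$.

From $x_0=(0,t)$ and $\alpha_0=at$, with $t>0$, the minimizer is reached with probability at most $2Ca$. For fixed parameters and small $a$, it is not an attractor. The constant $\theta$ in Theorem 5.1 must therefore depend on the function.

## 7. Final remarks

The density of refining directions is not a consequence of drawing directions at random. Near a ridge point, a random poll set of fixed size tends to spend the available decrease on approaching the ridge. The step sizes are then summable, and their sum is too small to carry the iterates along the ridge to the solution. In the setting of Theorem 5.1, this leaves only the smooth and the sharp minimizers as attractors.

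Our results rely on the absence of a search step and on the poll set being redrawn at every iteration, including after a success. They do not apply to LTMADS [4] or OrthoMADS [1], which tie poll directions to the mesh size.

We did not prove probability zero for all parameters. When neither condition of Theorem 4.2 holds, we know that a ridge point is not an attractor, and that it can be reached only in the slow manner described by Theorem 4.1. Whether this can happen with positive probability remains open.

## Appendix A

We collect the published results used above. Definability refers to a fixed o-minimal expansion of the real field. Semialgebraic sets and functions are the basic example.

**(A1) Dimension** [8]. Sets described by first-order formulas in definable sets are definable. A definable set is a finite union of definable $C^1$ manifolds. In particular, it is finite if it is countable, and it has measure zero in $\mathbb R^n$ if its dimension is less than $n$. A nonempty definable set $A$ satisfies $\dim(\operatorname{cl}(A)\setminus A)<\dim A$. Definable maps do not increase dimension. For a definable map from an $n$-dimensional set to $\mathbb R^n$, the points with infinite preimage form a set of dimension less than $n$.

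**(A2) Volume** [17, Chapter 5]. For each definable family of subsets of $\mathbb R^n$ of dimension at most $j$, there is a constant $K$ such that $\mathcal H^j(A\cap B)\le K\alpha^j$ for every member $A$ and every ball $B$ of radius $\alpha$. Here $\mathcal H^j$ is Hausdorff measure.

**(A3) Stratification** [6, Lemma 8 and Proposition 4]. The domain of a lower semicontinuous definable function $f$ has a finite partition into definable $C^1$ manifolds $M_i$, on each of which $f$ is $C^1$, with two properties.

* The graphs $\Gamma_i$ of $f|_{M_i}$ satisfy Whitney's condition (a). That is, if points of $\Gamma_i$ converge to $z\in\Gamma_j$ and their tangent spaces converge, then the limit contains the tangent space of $\Gamma_j$ at $z$.
* At $x\in M_i$, the orthogonal projection of any Clarke subgradient of $f$ onto the tangent space of $M_i$ is the gradient of $f|_{M_i}$ at $x$.

**(A4) Martingales** [16]. If $I_k$ are uniformly bounded and $\mathcal F_{k+1}$-measurable, then $k^{-1}\sum_{j<k}(I_j-\mathbb E[I_j\mid\mathcal F_j])\to0$ almost surely. Lévy's law states that $\mathbb P(H\mid\mathcal F_k)$ tends almost surely to the indicator of $H$, for every event $H$ determined by $D_0,D_1,\dots$

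We use the following consequence. Suppose that $A_k\in\mathcal F_k$ and that $\mathbb P(\bigcup_{j\ge k}B_j\mid\mathcal F_k)\ge c>0$ on $A_k$. Then, almost surely, if infinitely many $A_k$ occur, so do infinitely many $B_j$. To see this, apply Lévy's law to $H=\bigcup_{j\ge i}B_j$ for each $i$.
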